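# A FROBENIUS THEOREM FOR GENERALIZED GRADIENTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. At a generic point, the directions in which a locally Lipschitzian function on $R^n$ has a directional derivative form a linear subspace, determined by the generalized gradient. These subspaces are proved to be tangent to a foliation whenever the generalized gradient has constant dimension and is locally Lipschitzian for the Hausdorff distance. Locally, and up to a Lipschitzian translation, this property characterizes generalized gradients among Lipschitzian fields of compact convex sets of constant dimension. Already in $R^3$, no weaker modulus of continuity implies it.

On the other hand, every continuous field of compact convex sets becomes a generalized gradient after a continuous translation. For a Lipschitzian field the translation can be taken Hölder continuous of order $1/2$, and this exponent is optimal.

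**Introduction.** The subject of this paper is the geometry of the directions along which a locally Lipschitzian function $f$, defined on an open subset of $R^n$, is differentiable.

Let $D_f(x)$ be the space of vectors on which all elements of Clarke's generalized gradient $\partial f(x)$ agree. G. Lebourg [11] showed that, at a generic point $x$, these are exactly the directions in which $f$ has a directional derivative. He characterized the functions for which $D_f(x)$ is generically the whole space. In the intermediate case a new question appears: *is the field of subspaces $D_f$ integrable?* If it is, $f$ is smooth along the leaves of a foliation and rough across them. In optimization $D_f(x)$ is known as the $\mathcal U$-space [12], and a manifold tangent to it is part of the definition of partial smoothness [13]. We ask whether such manifolds are forced by continuity properties of $\partial f$ alone.

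Continuity does not make $\partial f$ single-valued. In Clarke's example [11, (1.9)] it is a constant interval, and for most nonexpansive functions it is the unit ball [6]. The convex hull of finitely many continuous gradient fields is also a generalized gradient [4]. Generalized gradients have been characterized on the line in [3], and in higher dimensions in [5] and [2]. The last two criteria involve line integrals or curl-free selections. To our knowledge, neither the integrability of $D_f$ nor its dependence on the modulus of continuity of $\partial f$ has been considered.

Our main result, Theorem (2.1), concerns a locally Lipschitzian field $K$ of compact convex sets of constant dimension. Locally, some Lipschitzian translate $K+g$ is a generalized gradient if and only if the subspaces orthogonal to $K(x)-K(x)$ form an integrable distribution. Translations leave these subspaces unchanged. We allow them in order to set aside the familiar condition that a gradient has no curl.

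Below the Lipschitz class the answer changes. Every continuous field has a continuous translate which is a generalized gradient. If the field is Hölder continuous of order $\beta\le1$, the translation can be taken of order $\beta/(1+\beta)$, and in general no better (Theorem (3.1), Proposition (3.7)). No modulus weaker than the Lipschitz one forces $D_f$ to have even one integral surface in $R^3$ (Theorem (3.4)). For distributions of class $C^{1,\gamma}$, $\gamma>0$, there is a second threshold. A nonintegrable one is of the form $D_f$, with $\partial f$ of concave modulus $\omega$, exactly when $\int_0^1\omega(t)t^{-3/2}\,dt=\infty$ (Theorem (3.6)).

Section 1 derives from Lebourg's mean value theorem the comparison of increments on which all our obstructions rest. Section 2 treats the Lipschitzian case and Section 3 the weaker moduli. We work in finite dimension throughout.

Several tools are borrowed. The Frobenius theorem and the commutation of flows for Lipschitzian vector fields are treated in [15] and [14]; our task is to obtain the commutation from a generalized gradient. The gain of regularity along a bracket in Lemma (3.5) follows an idea of Hörmander [10]. The construction in Section 2 develops Clarke's example, and that of Section 3 is in the spirit of convex integration [9]. Regularity thresholds for a different Frobenius problem, the tangency of a surface to a distribution, are found in [1].

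**1. Directions of smoothness and the comparison of increments.** Let $\Omega$ be an open subset of $R^n$. A *field* on $\Omega$ is a mapping $K$ from $\Omega$ into the nonempty compact convex subsets of $R^n$. Its *rank* at $x$ is the dimension of $K(x)$, and we put
$$\sigma_K(x)(h)=\max_{p\in K(x)}\langle p,h\rangle,\qquad D_K(x)=(K(x)-K(x))^\perp .$$
Continuity of fields always refers to the Hausdorff distance $d_H$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty[$ which vanishes at $0$ and nowhere else. A mapping is of class $C^\omega$ if, locally, the distance between its values at $x$ and $x'$ is at most a constant times $\omega(|x-x'|)$. For $\omega(t)=t^\beta$ we write $C^{0,\beta}$. Locally Lipschitzian mappings belong to every class $C^\omega$. The letter $C$ denotes constants which may change from line to line.

For a locally Lipschitzian function $f$ we write $\sigma_f$ and $D_f$ in place of $\sigma_{\partial f}$ and $D_{\partial f}$. We use three known facts.

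(A) The field $\partial f$ is locally bounded and has closed graph. Given any null set, $\partial f(x)$ is the convex hull of the limits of $\nabla f(x_j)$, where $x_j\to x$ through points of differentiability outside that set. Also $\nabla f(x)\in\partial f(x)$ whenever the gradient exists [7, Chapter 2].

(B) If $[x,x']\subset\Omega$, then $f(x')-f(x)=\langle p,x'-x\rangle$ for some $w\in[x,x']$ and $p\in\partial f(w)$ [11, (1.7)].

(C) For all $x$ in a dense $G_\delta$ subset of $\Omega$ and all $h$, the upper and lower limits of $t^{-1}[f(x+th)-f(x)]$ as $t\downarrow0$ are $\sigma_f(x)(h)$ and $-\sigma_f(x)(-h)$ [11, (3.4) and its proof]. At such a point $f$ has a directional derivative in the direction $h$ if and only if $h\in D_f(x)$.

DEFINITION (1.1) A Lipschitzian curve $\gamma$ in $\Omega$ is *horizontal* for $f$ if $\gamma'(s)\in D_f(\gamma(s))$ for almost every $s$.

LEMMA (1.2) (COMPARISON OF INCREMENTS) *Let $\gamma$ be a horizontal curve of length $\ell$ from $x$ to $x'$. Suppose that $\gamma+v$ lies in $\Omega$ and that $d_H(\partial f(w),\partial f(w+v))\le\varepsilon$ at every point $w$ of $\gamma$. Then*
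$$\big|[f(x'+v)-f(x')]-[f(x+v)-f(x)]\big|\le\varepsilon\ell .$$

PROOF. Apply (B) to $[\gamma(s),\gamma(s+\delta)]$ and let $\delta\to0$. By (A), for almost every $s$ we have $(f\circ\gamma)'(s)=\langle p,\gamma'(s)\rangle$ for some $p\in\partial f(\gamma(s))$. Since $\gamma$ is horizontal, this holds for every such $p$. In the same way, the derivative of $f(\gamma(s)+v)$ is $\langle q,\gamma'(s)\rangle$ for some $q\in\partial f(\gamma(s)+v)$. Choose $p$ within $\varepsilon$ of $q$, subtract, and integrate. □

A *test sequence* for an open set is a sequence $(B_j,h_j)_{j\ge1}$ which lists infinitely often each pair $(B,h)$. Here $B$ runs over a countable base of balls relatively compact in the set, and $h$ over a countable dense subset of the unit sphere.

LEMMA (1.3) *Let $M$ be a continuous field with $\partial f\subset M$, and $(B_j,h_j)$ a test sequence. Suppose that there are $w_j\in B_j$, $p_j\in\partial f(w_j)$ and $\varepsilon_j\to0$ such that*
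$$\langle p_j,h_j\rangle\ge\inf_{w\in B_j}\sigma_M(w)(h_j)-\varepsilon_j .$$
*Then $\partial f=M$.*

PROOF. Given $x$ and a unit vector $h$, pass to a subsequence along which $B_j$ shrinks to $x$, $h_j\to h$ and $p_j$ converges. By (A) the limit $p$ belongs to $\partial f(x)$, and $\langle p,h\rangle\ge\sigma_M(x)(h)$. □

The next lemma uses the generalized Steiner points of [8].

LEMMA (1.4) *If $K$ is continuous (resp., of class $C^{0,\beta}$), then for each $x$ the values at $x$ of its continuous (resp., $C^{0,\beta}$) selections are dense in $K(x)$.*

PROOF. For a smooth compactly supported probability density $\nu$ on $R^n$, set
$$P_\nu(x)=\int\nabla_h\sigma_K(x)(h)\,\nu(h)\,dh=-\int\sigma_K(x)(h)\,\nabla\nu(h)\,dh .$$
Where it exists, $\nabla_h\sigma_K(x)(h)$ is the point of $K(x)$ which maximizes $\langle\cdot,h\rangle$. Hence $P_\nu(x)\in K(x)$. The second expression gives $|P_\nu(x)-P_\nu(x')|\le C_\nu\,d_H(K(x),K(x'))$. If $\nu$ is supported within $\delta$ of $h$, then
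$$\langle P_\nu(x),h\rangle\ge\sigma_K(x)(h)-2\delta\max_{p\in K(x)}|p| .$$
Thus the convex set formed by the points $P_\nu(x)$ has the same support function as $K(x)$. □

A *distribution* $D$ is a family of linear subspaces $D(x)$ of constant dimension $m=n-k$. Its regularity is that of the corresponding orthogonal projections. Every distribution is $D_K$ for a field $K$ with the same modulus of continuity, namely the unit ball of $D(x)^\perp$.

Let $D$ be locally Lipschitzian. Euclidean coordinates $x=(y,z)\in R^m\times R^k$ are *adapted* at $x_0$ if $x_0=0$ and $D(0)=R^m\times\{0\}$. Near $0$, the space $D(x)$ then has a basis
$$X_i(x)=(e_i,a_i(x)),\qquad 1\le i\le m,$$
with $a_i$ as regular as $D$. We extend the $a_i$ to bounded Lipschitzian mappings on $R^n$.

DEFINITION (1.5) $D$ is *integrable* if, in adapted coordinates at each point, there is $\delta>0$ such that the system
$$\partial Z/\partial y_i=a_i(y,Z),\qquad Z(0)=\zeta \tag{1}$$
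has a $C^1$ solution $Z(\cdot,\zeta)$ on $\{|y|<\delta\}$ for every $|\zeta|<\delta$. The graphs of these solutions are the *leaves*.

This is the usual notion: the leaves foliate a neighbourhood of the point and are tangent to $D$. By (1) they are of class $C^{1,1}$.

PROPOSITION (1.6) *If $K$ is locally Lipschitzian and of constant rank $k$, then $D_K$ is locally Lipschitzian. In adapted coordinates at any point, there are a locally Lipschitzian selection $P$ of $K$ and $c>0$ such that, for $x$ near $0$, the projection $\Gamma(x)$ of $K(x)-P(x)$ on $R^k$ contains the ball of centre $0$ and radius $c$.*

PROOF. By Lemma (1.4) there are locally Lipschitzian selections $P_0,\dots,P_k$ which are affinely independent at the point, hence near it. As the rank is $k$, the vectors $P_l(x)-P_0(x)$ form a basis of $D_K(x)^\perp$. This gives the first assertion. In adapted coordinates their projections form a basis of $R^k$ near $0$. Take for $P$ the barycentre of the $P_l$. □

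**2. Lipschitzian generalized gradients and foliations.** In the Lipschitz class, integrability turns out to be both necessary and sufficient.

THEOREM (2.1) *Let $K$ be a locally Lipschitzian field of constant rank on $\Omega$. The following are equivalent:*

(a) *every point has a neighbourhood on which $K+g=\partial f$ for some Lipschitzian vector field $g$ and some Lipschitzian function $f$;*

(b) *$D_K$ is integrable.*

Both statements are trivial in rank $0$, so we suppose that $k\ge1$. We work in adapted coordinates, with the notation of Proposition (1.6). Each implication needs one lemma.

Write $X^s$ for the flow of a vector field $X$. For $X,Y\in\{\pm X_1,\dots,\pm X_m\}$ put
$$\Phi_s=Y^{-s}\circ X^{-s}\circ Y^s\circ X^s .$$
For arbitrary Lipschitzian vector fields, $\Phi_r$ moves points by $O(r^2)$. A Lipschitzian generalized gradient yields one more power of $r$.

LEMMA (2.2) *If* (a) *holds, then $|\Phi_r(x)-x|\le Cr^3$ for all $x$ near $0$ and all small $r>0$.*

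PROOF. We first check that
$$|\Phi_{s'}(x)-\Phi_s(x)|\le Cr|s'-s|\qquad(0\le s,s'\le r). \tag{2}$$
Let $T_1,\dots,T_4$ be $X,Y,-X,-Y$, and consider $T_4^{s_4}\circ\dots\circ T_1^{s_1}(x)$ with all times in $[0,r]$. By Gronwall's inequality, each mapping $T_i^{s_i}-\mathrm{id}$ has supremum and Lipschitz constant at most $Cr$. Raising $s_i$ by $\delta$ moves the output of the $i$th flow by $\delta T_i(x)+O(r\delta)$, because the trajectory stays within $Cr$ of $x$. The later flows alter this displacement by $O(r\delta)$. Raise the four times in turn. Since $\sum T_i=0$, we obtain (2).

Near $0$ the field $\partial f=K+g$ is Lipschitzian, and $D_f=D_K$. For $s\le r$, a horizontal curve of length at most $Cr$ joins $x$ to $\Phi_s(x)$. Lemma (1.2) gives, for small $v$,
$$\big|[f(\Phi_s(x)+v)-f(\Phi_s(x))]-[f(x+v)-f(x)]\big|\le Cr|v| .$$
Suppose that $f$ is differentiable at $x$. Take $v=\Phi_{s+\delta}(x)-\Phi_s(x)$, divide by $\delta$, and let $\delta\downarrow0$. By (2), for almost every $s\in[0,r]$,
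$$\Big|\frac d{ds}f(\Phi_s(x))-\Big\langle\nabla f(x),\frac d{ds}\Phi_s(x)\Big\rangle\Big|\le Cr^2 .$$
Integration gives
$$\big|f(\Phi_r(x))-f(x)-\langle p,\Phi_r(x)-x\rangle\big|\le Cr^3 \tag{3}$$
for $p=\nabla f(x)$. By (A) and continuity, (3) holds for every $x$ near $0$ and every $p\in\partial f(x)$.

The form of the $X_i$ shows that $\Phi_r(x)-x=(0,w)$ for some $w\in R^k$. The projection of $\partial f(x)$ on $R^k$ contains a ball of radius $c$. Hence, as $p$ varies, the scalar product in (3) covers an interval of length $2c|w|$. It follows that $c|w|\le Cr^3$. □

PROOF OF THEOREM (2.1), (a) ⇒ (b). By the lemma,
$$|Y^rX^r(x)-X^rY^r(x)|\le Cr^3$$
near $0$. Let $s,t$ be small positive rationals, and write $s=Nr$, $t=N'r$ with $N,N'$ integers. We pass from $(Y^r)^{N'}(X^r)^N$ to $(X^r)^N(Y^r)^{N'}$ by $NN'$ exchanges of adjacent factors. The factors applied after an exchanged pair have a composition with Lipschitz constant at most $e^{C(s+t)}$. Therefore
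$$|Y^tX^s(x)-X^sY^t(x)|\le CNN'r^3=Cstr .$$
Let $r\to0$. By continuity in $s$ and $t$, the flows of the $X_i$ commute near $0$ for all small times. Define $Z$ by
$$(y,Z(y,\zeta))=X_1^{y_1}\circ\dots\circ X_m^{y_m}(0,\zeta).$$
Any one of these flows may be applied last, so $Z$ solves (1). □

For the converse, and again in Section 3, we fix a bounded smooth function $\Theta$ on $R$ such that $0\le\Theta'\le1$, $\Theta'$ has compact support, and $\Theta(s)=s$ near $0$.

LEMMA (2.3) *Let $V$ be an open ball of $R^k$, $\xi\in R^k\setminus\{0\}$ and $\varepsilon>0$. There is a Lipschitzian function $\varphi$, with compact support in $V$ and $|\varphi|\le\varepsilon$, such that:*

(i) *$\nabla\varphi$ is almost everywhere within $\varepsilon$ of the segment $[0,\xi]$;*

(ii) *$\nabla\varphi=\xi$ on a set of positive measure;*

(iii) *$\varphi$ is locally constant on a dense open set.*

PROOF. Let $\rho$ be a smooth function with compact support in $V$ and values in $[0,1]$, equal to $1$ near the centre $z_0$. Put $\psi(z)=t\rho(z)\Theta(\langle\xi,z-z_0\rangle/t)$. For small $t>0$, we have $|\psi|\le\varepsilon$ and $\psi$ satisfies (i). Moreover $\psi(z)=\langle\xi,z-z_0\rangle$ near $z_0$.

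Let $F\subset R$ be a closed nowhere dense set which meets every neighbourhood of $0$ in positive measure. Put $\varphi(z)=\int_0^{\psi(z)}1_F(s)\,ds$. Where $\nabla\psi=0$ we have $\nabla\varphi=0$. On the open set where $\nabla\psi\ne0$, inverse images of null sets under $\psi$ are null. So $\nabla\varphi=1_F(\psi)\nabla\psi$ almost everywhere, which gives (i) and (ii). Finally, on any ball either $\psi$ is constant or its range contains an open interval disjoint from $F$. This gives (iii). □

PROOF OF THEOREM (2.1), (b) ⇒ (a). Subtracting $P$ from $K$, we may suppose that $P=0$. Then $K(x)\subset D_K(x)^\perp$. A vector of $D_K(x)^\perp$ is determined by its $z$-component $\xi$, since its $y_i$-component is $-\langle a_i(x),\xi\rangle$.

*Step 1: projections along the leaves.* Take $\delta$ small in (1). If $\Delta$ is the difference of two solutions, Gronwall's inequality along segments gives
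$$|\Delta(y')-\Delta(y)|\le C|y'-y|\,|\Delta(y)| . \tag{4}$$
Hence $(y,\zeta)\to(y,Z(y,\zeta))$ is a bi-Lipschitzian homeomorphism onto an open neighbourhood $W$ of $0$.

For $|\eta|<\delta$ define $\pi_\eta(y,Z(y,\zeta))=Z(\eta,\zeta)$. The mappings $\pi_\eta:W\to R^k$ are uniformly Lipschitzian and constant on leaves. By (4),
$$\|D_z\pi_\eta(y,z)-I\|\le C|y-\eta|\quad\text{almost everywhere.} \tag{5}$$
The mapping $x\to(y,\pi_\eta(x))$ is a bi-Lipschitzian homeomorphism of $W$ onto a product of open sets. In particular the chain rule applies almost everywhere to $\varphi\circ\pi_\eta$ when $\varphi$ is Lipschitzian.

*Step 2: the construction.* Fix a test sequence $(B_j,h_j)$ for $W$, and put $\delta_j=2^{-j}$. A constant $\Lambda$ will be specified in Step 3. We define functions $v_j=\varphi_j\circ\pi_{y_j}$ by induction, each $\varphi_j$ coming from Lemma (2.3).

Let $O_j$ be the set of points of $W$ near which $v_1,\dots,v_{j-1}$ are all constant. By (iii) and Step 1, it is open, dense, and a union of leaves. Choose $x_j=(y_j,z_j)\in B_j\cap O_j$. Choose a ball $V_j$ centred at $z_j$, of radius at most $\delta_j$, with $\{y_j\}\times\overline V_j\subset B_j\cap O_j$. Let $q_j$ be an extreme point of $K(x_j)$ which maximizes $\langle\cdot,h_j\rangle$. Its $z$-component $\xi_j$ is nonzero, since $0$ is interior to $\Gamma(x_j)$.

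Put $d_j(y)=\delta_j+|y-y_j|$. Mollifying $(1-\Lambda\delta_j-\Lambda d_j)^+$ at scale $\delta_j$, we get a smooth function $b_j(y)$ with
$$0\le b_j\le(1-\Lambda d_j)^+,\qquad b_j(y_j)\ge1-3\Lambda\delta_j,\qquad|\nabla b_j|\le\Lambda .$$
Let $\varphi_j$ be given by Lemma (2.3) for $V_j$, $\xi_j$ and $\varepsilon=\delta_j/(1+\sup\|\nabla^2b_j\|)$.

If $v_j$ is not locally constant at $x$, then $x\in\pi_{y_j}^{-1}(V_j)\subset O_j$. Thus, at each point, at most one of the $v_j$ fails to be locally constant. Regarding $b_j$ as a function of $x$, set
$$f=\sum_jb_jv_j,\qquad g=\sum_jv_j\nabla b_j .$$
Both series converge uniformly. Their differentiated series converge boundedly almost everywhere, since at most one $\nabla v_j$ is nonzero and the other terms are $O(2^{-j})$. Hence $f$ and $g$ are locally Lipschitzian, and almost everywhere
$$\nabla f-g=\sum_jb_j\nabla v_j . \tag{6}$$

*Step 3: $\partial f\subset K+g$.* If $x=(y,z)\in\pi_{y_j}^{-1}(V_j)$, then $|x-x_j|\le Cd_j(y)$. By (5) and (i), for almost every such $x$ the vector $\nabla_zv_j(x)$ is within $Cd_j(y)$ of $[0,\xi_j]\subset\Gamma(x_j)$. As $\Gamma$ is Lipschitzian, it is within $C_0d_j(y)$ of $\Gamma(x)$, where $C_0$ depends neither on $j$ nor on $\Lambda$.

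Take $\Lambda=C_0/c$. Since $\Gamma(x)$ contains the ball of radius $c$ about $0$,
$$\nabla_zv_j(x)\in(1+\Lambda d_j(y))\,\Gamma(x),\qquad\text{and so}\qquad b_j(y)\nabla_zv_j(x)\in\Gamma(x).$$
Also $\nabla v_j(x)\perp D_K(x)$, because $v_j$ is constant on leaves. Hence $b_j\nabla v_j(x)\in K(x)$. The sum (6) has at most one nonzero term and $0\in K(x)$, so $\nabla f\in K+g$ almost everywhere. Now apply (A).

*Step 4: equality.* By (ii) and Step 1, the points $x\in B_j$ with $|y-y_j|<\delta_j$ and $\nabla\varphi_j(\pi_{y_j}(x))=\xi_j$ form a set of positive measure. Choose a point $w_j$ of this set at which (5), (6) and the chain rule hold. Then
$$|w_j-x_j|=O(\delta_j),\qquad\nabla_zf(w_j)=\xi_j+O(\delta_j).$$
Since $\nabla f(w_j)-g(w_j)$ is orthogonal to $D_K(w_j)$ and $g$ has no $z$-component, this vector equals $q_j+O(\delta_j)$. Therefore
$$\langle\nabla f(w_j),h_j\rangle=\sigma_{K+g}(w_j)(h_j)+O(\delta_j),$$
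and Lemma (1.3) gives $\partial f=K+g$ on $W$. □

Without any assumption on the rank, we obtain the following description.

COROLLARY (2.4) *Let $f$ be a locally Lipschitzian function on $\Omega$ whose generalized gradient is locally Lipschitzian. On a dense open subset of $\Omega$, the spaces $D_f(x)$ have locally constant dimension and are tangent to a foliation with $C^{1,1}$ leaves. The restriction of $f$ to each leaf is $C^{1,1}$. At a generic point, $f$ has a directional derivative exactly in the directions tangent to the leaf.*

PROOF. The rank of a continuous field is lower semicontinuous. It is therefore constant near any point at which it attains its maximum over an open set. Theorem (2.1) applies near such points, with $g=0$.

Let $P$ be a locally Lipschitzian selection of $\partial f$. As in the proof of Lemma (1.2), the partial derivatives of $y\to f(y,Z(y,\zeta))$ are the Lipschitzian functions $\langle P,X_i\rangle$, evaluated along the leaf. The last assertion is (C). □

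**3. Weaker moduli of continuity.** The obstruction disappears if less is required of the translation. The next theorem is global and needs no assumption on the rank.

THEOREM (3.1) (a) *For every continuous field $K$ on $\Omega$ there are a locally Lipschitzian function $f$ and a continuous vector field $g$ such that $\partial f=K+g$ throughout $\Omega$.*

(b) *Suppose that $K$ is of class $C^{0,\beta}$, $0<\beta\le1$, and put $\alpha=\beta/(1+\beta)$. Let $\omega$ be a modulus such that*
$$t^\beta=o(\omega(t))\ \text{ as }t\downarrow0,\qquad\int_0^1\omega(t)\,t^{-1-\alpha}\,dt=\infty . \tag{7}$$
*Then $g$ can be taken of class $C^\omega$. In particular it can be taken of class $C^{0,\alpha}$.*

When $\beta=1$, the first condition in (7) follows from the second, because $\omega(t)/t$ is monotone. By (a), every continuous distribution is $D_f$ for some $f$ with continuous generalized gradient.

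The proof consists of an iteration and an estimate for a single step. For a vector field $R$, let $\|R\|$ denote either $\sup|R|$ or, if a modulus is given,
$$\sup|R|+\sup_{x\ne x'}\frac{|R(x)-R(x')|}{\omega(|x-x'|)} .$$
Call a continuous vector field $\Xi$ *flexible* for this norm if, for every ball $B$ relatively compact in $\Omega$ and every $\varepsilon>0$, there are smooth functions $u$ and $\chi$ with compact support in $B$ such that
$$|u|\le\varepsilon,\quad0\le\chi\le1,\quad\chi=1\text{ on some nonempty open set},\quad\|\nabla u-\chi\Xi\|\le\varepsilon .$$

LEMMA (3.2) *Let $K$ be a continuous field and $\mathcal P$ a family of continuous selections whose values at each $x$ are dense in $K(x)$. Suppose that, for all $P,Q\in\mathcal P$, the difference $P-Q$ is flexible, and $Q+\chi(P-Q)\in\mathcal P$ for every smooth $\chi$ with values in $[0,1]$. Then, for each $Q_0\in\mathcal P$, there are a locally Lipschitzian $f$ and a continuous $R$ with $\|R\|\le1$ such that $\partial f=K-Q_0+R$.*

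PROOF. Let $(B_j,h_j)$ be a test sequence, and $l_0=1$. At step $j$ choose $P_j\in\mathcal P$ and a ball $B_j'\subset B_j$ on which
$$\langle P_j(x),h_j\rangle>\sigma_K(x)(h_j)-2^{-j}.$$
Apply the flexibility of $P_j-Q_{j-1}$ in $B_j'$, with $\varepsilon=2^{-j}\min_{i<j}l_i$, to obtain $u_j$ and $\chi_j$. Put
$$Q_j=Q_{j-1}+\chi_j(P_j-Q_{j-1}),\qquad R_j=\nabla u_j-(Q_j-Q_{j-1}).$$
Finally choose a segment $I_j\subset B_j'$ of direction $h_j$ and length $l_j>0$ on which $\chi_j=1$.

Let $f=\sum u_j$, $R=\sum R_j$ and $M=K-Q_0+R$. The partial sum $f_j=u_1+\dots+u_j$ satisfies
$$|\nabla f_j-(Q_j-Q_0+R)|\le2^{-j}. \tag{8}$$
Integrating along a segment and letting $j\to\infty$, we get
$$f(x+h)-f(x)\le\int_0^1\sigma_M(x+sh)(h)\,ds$$
whenever $[x,x+h]\subset\Omega$. Thus $f$ is locally Lipschitzian and $\partial f\subset M$.

On $I_j$ we have $Q_j=P_j$. By (8), the slope of $f_j$ between the ends of $I_j$ is at least $\inf_{w\in B_j}\sigma_M(w)(h_j)-2^{1-j}$. Since $|f-f_j|\le2^{-j}l_j$, the slope of $f$ differs from that of $f_j$ by at most $2^{1-j}$. Now (B) and Lemma (1.3) give $\partial f=M$. □

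Fix a smooth function $\rho$ with compact support in the open unit ball of $R^n$, with values in $[0,1]$ and equal to $1$ near $0$.

LEMMA (3.3) *Let $0<t\le r\le1$. Let $\Xi$ be continuous on the ball of centre $x_0$ and radius $r$, put $\xi=\Xi(x_0)$, and suppose that $|\Xi-\xi|\le\tau$ on this ball. Set*
$$u(x)=t\,\rho\Big(\frac{x-x_0}r\Big)\Theta\Big(\frac{\langle\xi,x-x_0\rangle}t\Big),\qquad\chi(x)=\rho\Big(\frac{x-x_0}r\Big)\Theta'\Big(\frac{\langle\xi,x-x_0\rangle}t\Big),$$
*and $R=\nabla u-\chi\Xi$. Then $0\le\chi\le1$, $\chi=1$ near $x_0$, and*
$$|u|\le Ct,\qquad|\nabla u|\le C,\qquad|R|\le C(t/r+\tau).$$
*If moreover $\Xi$ has $\beta$-Hölder constant $L$ on the ball, then for all $x,x'$, with $d=|x-x'|$,*
$$|R(x)-R(x')|\le C(t/r+\tau)\min(1,d/t)+L\min(d,2r)^\beta . \tag{9}$$
*The constant $C$ depends only on $\rho$, $\Theta$ and a bound for $|\xi|$.*

PROOF. Taking $x_0=0$, we have
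$$R(x)=(t/r)\,(\nabla\rho)(x/r)\,\Theta(\langle\xi,x\rangle/t)+\chi(x)(\xi-\Xi(x)).$$
The first term is bounded by $Ct/r$ and has Lipschitz constant at most $C/r$. The function $\chi$ has Lipschitz constant at most $C/t$. For (9) we may suppose that $x$ lies in the ball. The increment of the second term is then
$$(\chi(x)-\chi(x'))(\xi-\Xi(x))+\chi(x')(\Xi(x')-\Xi(x)),$$
and the last summand vanishes unless $x'$ also lies in the ball. All the estimates follow. □

PROOF OF THEOREM (3.1). Let $\mathcal P$ be the family of all continuous (resp., $C^{0,\beta}$) selections of $K$. By Lemmas (1.4) and (3.2), it is enough to show that every continuous (resp., $C^{0,\beta}$) vector field $\Xi$ is flexible. We may then take $g=R-Q_0$, since in case (b) the selection $Q_0$ is of class $C^\omega$ by (7).

In case (a), apply Lemma (3.3) at the centre of $B$, taking first $r$ and then $t/r$ small.

In case (b), apply it there with $r=t^{1-\alpha}$, so that $t/r=r^\beta=t^\alpha$. For small $t$ we obtain $u_t,\chi_t,R_t$ with $|R_t|\le Ct^\alpha$ and
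$$|R_t(x)-R_t(x')|\le Ct^{\alpha-1}\min(t,d)+L\min(d,2t^{1-\alpha})^\beta . \tag{10}$$
We shall average over $t$. Let $\mu$ be the positive measure $-\omega''$, restricted to $]0,1]$. Then
$$\omega(d)=\omega'_+(1)\,d+\int\min(t,d)\,d\mu(t)\qquad(0\le d\le1),$$
and the integral is at most $\omega(d)$ for every $d\ge0$. Also
$$\int_0^\infty\min(t,s)\,s^{-1-\alpha}\,ds=\frac{t^{1-\alpha}}{\alpha(1-\alpha)} .$$
Hence (7) implies $\int t^{1-\alpha}\,d\mu(t)=\infty$. As $\mu$ is finite away from $0$, for any small $t_1>0$ the number
$$S=\int_{[t_0,t_1]}t^{1-\alpha}\,d\mu(t)$$
tends to infinity as $t_0\downarrow0$.

Let $u,\chi,R$ be the averages of $u_t,\chi_t,R_t$ for the probability measure $S^{-1}t^{1-\alpha}\,d\mu(t)$ on $[t_0,t_1]$. Then $u$ and $\chi$ are smooth with compact support in $B$, $0\le\chi\le1$, $\chi=1$ near the centre, and $R=\nabla u-\chi\Xi$. Moreover $|u|\le Ct_1$ and $|R|\le Ct_1^\alpha$. By (10),
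$$\frac{|R(x)-R(x')|}{\omega(|x-x'|)}\le\frac CS+L\sup_{0<s\le2t_1^{1-\alpha}}\frac{s^\beta}{\omega(s)} .$$
Taking first $t_1$ and then $t_0$ small, we make all these bounds as small as we wish. □

We turn to the sharpness of these results. Our examples are fields of segments in $R^3$. For a continuous function $a$ on $R$, put
$$\theta(x)=(0,-a(x_1),1),\qquad K_a(x)=[-\theta(x),\theta(x)] .$$
The plane $D_{K_a}(x)$ is spanned by $e_1$ and $e_2+a(x_1)e_3$. The first example shows that the Lipschitz condition in Corollary (2.4) cannot be weakened.

THEOREM (3.4) *Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a locally Lipschitzian function $f$ on $R^3$ such that $\partial f$ is of class $C^\omega$ and of constant rank $1$, the distribution $D_f$ is Lipschitzian, and no $C^1$ surface is everywhere tangent to $D_f$.*

PROOF. Let $(s_j)$ list each rational number infinitely often, and put $r_j=2^{-j}$. Choose $0<t_j\le r_j^2$ with $\omega(t_j)/t_j\ge j/r_j$. Then $\tau_j=t_j/r_j$ satisfies $\tau_j\le\omega(t_j)/j$. Define
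$$w(s)=\inf\big(\{1\}\cup\{\tau_j:|s-s_j|\le r_j\}\big),\qquad a(s)=\int_0^sw .$$
Since $\sum r_j<\infty$, almost every $s$ belongs to only finitely many of the intervals involved. Hence $0<w\le1$ almost everywhere, and $a$ is Lipschitzian and strictly increasing.

A surface tangent to $D_{K_a}$ would locally be a graph $x_3=Z(x_1,x_2)$ with $\partial_1Z=0$ and $\partial_2Z=a(x_1)$. This would make $a$ constant on an interval. So there is no such surface.

We apply Lemma (3.2) to $K_a$, with $Q_0=0$ and $\mathcal P=\{\lambda\theta:\lambda\text{ smooth},\ |\lambda|\le1\}$. It gives $\partial f=K_a+R$ with $R$ of class $C^\omega$, provided that $\lambda\theta$ is flexible for every smooth $\lambda$.

Fix a ball $B$. For infinitely many $j$ it contains a ball of radius $r_j$ whose centre $x_0$ has first coordinate $s_j$. On that ball $|\theta-\theta(x_0)|\le\tau_j$. Apply Lemma (3.3) to $\theta$ with $r=r_j$ and $t=t_j$. We get $|R|\le C\tau_j$. By (9) and the concavity of $\omega$,
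$$|R(x)-R(x')|\le\frac Cj\,\omega(t_j)\min(1,d/t_j)+\min(d,2r_j)\le\Big(\frac Cj+\frac{2r_j}{\omega(2r_j)}\Big)\omega(d).$$
Thus $\|R\|\to0$ along these indices.

For $\lambda\theta$ use the pair $\lambda u,\chi$. Its error is $\lambda R+u\nabla\lambda$. The first term has norm at most $C\|R\|$. The second is bounded by $Ct_j$ and has Lipschitz constant at most $C$, so its norm is at most $Ct_j+Ct_j/\omega(t_j)$. Both tend to $0$. □

In this example the planes turn very slowly near a dense set of points. When short horizontal curves reach across the distribution at a definite rate, an obstruction returns.

LEMMA (3.5) *Let $0<\alpha<1$, and let $\partial f$ be of class $C^\omega$, where $\int_0^1\omega(t)t^{-1-\alpha}\,dt<\infty$. Let $T$ be a continuous vector field near $x_0$. Suppose that there are $C,\eta>0$ such that, for all $x$ near $x_0$ and all small $t>0$, a horizontal curve of length at most $Ct^{1-\alpha}$ joins $x$ to a point within $Ct^{1+\eta}$ of $x+tT(x)$. Then $T(x_0)\in D_f(x_0)$.*

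PROOF. Apply Lemma (1.2) to this curve with $v=tT(x)$. Since $f$ is locally Lipschitzian and $\omega$ is concave,
$$|f(x+2v)-2f(x+v)+f(x)|\le Ct^{1-\alpha}\omega(t)+Ct^{1+\eta}.$$
The continuous functions $A_t(x)=t^{-1}[f(x+tT(x))-f(x)]$ therefore satisfy
$$|A_{2t}-A_t|\le C(t^{-\alpha}\omega(t)+t^\eta).$$
These bounds are summable over $t=2^{-j}$. So $A_{2^{-j}}$ converges uniformly near $x_0$ to a continuous function $A$. Wherever $f$ is differentiable, $A=\langle\nabla f,T\rangle$. By (A), $\langle p,T(x_0)\rangle=A(x_0)$ for every $p\in\partial f(x_0)$. □

THEOREM (3.6) *Let $D$ be a nonintegrable distribution on $\Omega$ of class $C^{1,\gamma}$, $0<\gamma\le1$. For a modulus $\omega$, the following are equivalent:*

(a) $\int_0^1\omega(t)\,t^{-3/2}\,dt=\infty$;

(b) *for every locally Lipschitzian field $K$ with $D_K=D$, there is a vector field $g$ of class $C^\omega$ such that $K+g$ is a generalized gradient on $\Omega$;*

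(c) *$D=D_f$ for some locally Lipschitzian $f$ on $\Omega$ whose generalized gradient is of class $C^\omega$.*

PROOF. Theorem (3.1), with $\beta=1$, gives (a) ⇒ (b). Taking for $K$ the unit ball of $D^\perp$ gives (b) ⇒ (c).

Suppose that (c) holds and that the integral converges. Let $X,Y$ be local sections of $D$ of class $C^{1,\gamma}$. Locally uniformly,
$$X^r(x)=x+rX(x)+\tfrac12r^2DX(x)X(x)+O(|r|^{2+\gamma}),$$
and likewise for $Y$. Composing four such expansions gives
$$\Phi_r(x)=x+r^2[X,Y](x)+O(r^{2+\gamma}).$$
A horizontal curve of length $O(r)$ joins $x$ to $\Phi_r(x)$. Lemma (3.5), with $t=r^2$, $\alpha=1/2$ and $\eta=\gamma/2$, shows that $[X,Y]$ takes its values in $D$. By the classical Frobenius theorem $D$ is integrable, a contradiction. □

For instance, the contact planes $dx_3=x_1\,dx_2$ are the spaces $D_f(x)$ of a function whose generalized gradient is Hölder continuous of order $1/2$. A modulus comparable to $t^{1/2}/\log(1/t)$ near $0$ is still possible, while one comparable to $t^{1/2}/\log^2(1/t)$ is not.

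Finally, the integral condition in (7) is sharp for every $\beta$.

PROPOSITION (3.7) *Let $0<\beta\le1$ and $\alpha=\beta/(1+\beta)$. There is a field $K$ of segments on $R^3$, of class $C^{0,\beta}$, with the following property. If $K+g$ is a generalized gradient on some nonempty open set and $g$ is of class $C^\omega$, then $\int_0^1\omega(t)t^{-1-\alpha}\,dt=\infty$.*

PROOF. We take $K=K_a$, where $a$ is of class $C^{0,\beta}$ and oscillates by at least $cr^\beta$, with $c>0$, on every interval of length $r\le1$. For $\beta=1$ let $a(s)=s$. For $\beta<1$ use the Weierstrass function
$$a(s)=\sum_{j\ge0}b^{-j\beta}\cos(2\pi b^js).$$
On an interval of length $b^{-j}$, its $j$th term oscillates by $2b^{-j\beta}$. The other terms together oscillate by at most
$$b^{-j\beta}\Big(\frac{2\pi}{b^{1-\beta}-1}+\frac2{b^\beta-1}\Big).$$
So any sufficiently large $b$ will do.

Suppose that $K_a+g=\partial f$ on an open set and that the integral converges. Since $\beta>\alpha$, it still converges when $\omega(t)$ is replaced by $\omega(t)+t^\beta$. We may thus assume that $\partial f$ is of class $C^\omega$.

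Given $x$ and a small $t$, put $r=t^{1-\alpha}$. Choose $s,s'\in[x_1,x_1+r]$ with $a(s)-a(s')\ge cr^\beta=ct^\alpha$, and let
$$l=t/(a(s)-a(s'))\le r/c .$$
Starting from $x$, move parallel to $e_1$ until the first coordinate is $s$, and then by $l(e_2+a(s)e_3)$. Next move parallel to $e_1$ until the first coordinate is $s'$, and then by $-l(e_2+a(s')e_3)$. Finally restore the first coordinate to $x_1$.

This horizontal curve has length $O(t^{1-\alpha})$ and ends at $x+te_3$. Lemma (3.5) gives $e_3\in D_f(x)$, which is false since $\langle\theta(x),e_3\rangle=1$. □
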